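\documentclass[runningheads,envcountsame]{llncs}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,mathrsfs}

\renewcommand{\phi}{\varphi}
\newcommand{\eq}{\leftrightarrow}
\newcommand{\hK}{\widehat{K}}
\newcommand{\KH}{\mathcal{KH}}
\newcommand{\ax}{\mathscr{K\!\!H}}
\newcommand{\gM}{\mathfrak{M}}
\newcommand{\gN}{\mathfrak{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\cell}{\mathit{cell}}
\newcommand{\pub}{\mathit{pub}}
\newcommand{\priv}{\mathit{priv}}
\newcommand{\gd}{\mathit{gd}}
\newcommand{\all}{\blacksquare}
\newcommand{\some}{\blacklozenge}

\begin{document}
\title{Logics for Arbitrary Repair in Byzantine Fault-tolerant Multi-agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Logics for Arbitrary Repair}
\institute{}
\maketitle

\begin{abstract}
Van Ditmarsch, Fruzsa, Kuznets, and Schmid axiomatized three logics of knowledge and hope in which a given public, private, or fact-changing update repairs byzantine agents. We extend all three completeness theorems to languages that also quantify over updates, and so can say that a repair exists or that none does. We assume infinitely many atoms and a semantics in which an update may consult a log of the earlier ones. Our calculi are finitary, and a single new inference rule serves for private updates of every size. For two or more agents, the three extended logics are undecidable and strictly more expressive than the original ones, and no recursive axiomatization exists once the public and the private quantifier are combined. Finally, we equip actions with guards that leak no information about unchanged variables. The quantifier over such updates is completely axiomatized, can be eliminated, and admits the synthesis of repairs.
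\end{abstract}

\section{Introduction and Overview}

\paragraph*{State of the art.}
An agent in a byzantine system can rarely exclude that its own perceptions are corrupted. The hope modality~\cite{KPSF,newhope} accounts for this by making knowledge conditional on the agent's correctness. Van Ditmarsch, Fruzsa, Kuznets, and Schmid~\cite{repair} added updates that change which agents are correct, in order to model fault detection, isolation, and recovery (FDIR). Their main results are complete axiomatizations for public updates, private updates, and updates with factual change. Each is proved by reduction to the static language.

These logics verify a repair that the designer has already written down. They have no operator for saying that \emph{some} repair reaches a goal, that \emph{no} repair does, or that a repair exists after \emph{every} fault. Such operators have been studied for other kinds of update, see the survey~\cite{survey}. Quantifying over public announcements~\cite{apal} is undecidable~\cite{FvD}. Baltag, \"Ozg\"un, and Vargas Sandoval~\cite{apalm} obtained a finitary axiomatization by giving models a memory of their initial state. Quantifiers over action models~\cite{hales,FHT} and over arrow update models~\cite{arrow} can be eliminated, and suitable updates can be synthesized. None of this covers private hope updates. These change the valuation and, unlike action models~\cite{BMS}, have no preconditions.

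\paragraph*{Our contribution.}
We add formulas $[X]\phi$, read as `$\phi$ holds after every update that changes only the variables in $X$'. A variable is an atom or the correctness status $c_i$ of an agent~$i$. We assume infinitely many atoms and prove the following.
\begin{enumerate}
\item Each of the three logics of~\cite{repair}, extended with its quantifier, has a finitary sound and complete axiomatization (Theorem~\ref{th:main}). The same holds for every class of finite action frames that contains the singletons and is closed under products. Quantifiers and update modalities may be nested freely, while the formulas inside an update are quantifier-free. In the spirit of~\cite{apalm}, a later update may consult a log of the earlier ones. The log is irrelevant unless a quantifier lies in the scope of an update or of another quantifier.
\item For at least two agents, the three extended logics are undecidable and strictly more expressive than those of~\cite{repair} (Theorem~\ref{th:undec}). So no reduction system can axiomatize them.
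\item For at least two agents, the logic with both the public and the private quantifier is $\Pi^1_1$-hard (Theorem~\ref{th:mixed}). Thus the two quantifiers are recursively axiomatizable separately but not together.
\item If actions may carry guards that leak no information about unchanged variables, then the quantifier has a complete axiomatization without any log, the logic is decidable, and repairs can be synthesized (Theorems~\ref{th:synth} and~\ref{th:guard}).
\end{enumerate}

The public quantifier is essentially a propositional quantifier over a general frame, for which Henkin-style completeness proofs are known~\cite{fine,BHK}. What is new in the first result is the private case, with or without factual change. There the quantifier ranges over finite frames of unbounded size, and the third result shows that this can destroy axiomatizability. The key is that the frame of a private update can be moved into the model without any formula of the private language noticing (Lemma~\ref{lem:inv}). Once it has been moved, the update can be carried out publicly.

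A small example separates the mechanisms. Take two worlds that neither $a$ nor $b$ can distinguish:
\[
w:\neg p\quad\overset{a,\,b}{\longleftrightarrow}\quad v:p .
\]
Suppose we want $K_ac_a\wedge\neg K_bc_a$ at $w$: agent $a$ knows that she is correct, but $b$ does not know it. No public update achieves this, since the two knowledge relations remain equal. A private update does. It has one action making $a$ correct and one making her faulty, and only $a$ tells them apart. Now consider the goal
\begin{equation}\label{eq:goal}
K_a(p\to c_a)\wedge K_b(p\to\neg c_a).
\end{equation}
No update of~\cite{repair} achieves it at $w$, because after any action $e$ both agents consider $(v,e)$ possible. A guarded update does (Example~\ref{ex:guard}).

\paragraph*{Paper organization.}
Section~\ref{sec:base} fixes notation for the logics of~\cite{repair}. Section~\ref{sec:arb} introduces and axiomatizes the quantifiers. Section~\ref{sec:limits} proves the lower bounds, Section~\ref{sec:guard} treats guarded updates, and Section~\ref{sec:conc} lists open questions.

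\section{A Logic of Hope, Knowledge, and Updates}\label{sec:base}

Fix $n\ge1$ agents and a countably infinite set $\Prop$ of atoms. The set of \emph{variables} is $\Var:=\Prop\cup\{c_1,\dots,c_n\}$.

\paragraph*{Syntax.}
\emph{Static} formulas are built from variables using $\neg$, $\wedge$, and the $K_i$. We write $\hK_i$ for $\neg K_i\neg$ and define hope by $H_i\phi:=c_i\to K_i(c_i\to\phi)$, as in~\cite{KPSF}. In~\cite{newhope,repair}, hope is primitive, $c_i$ is the formula $\neg H_i\bot$, and this definition is an axiom. The two presentations are notational variants.

\paragraph*{Structures.}
A \emph{frame} is a non-empty set with an equivalence relation $\sim_i$ for each agent. In a product $F\times G$ of frames, $(e,g)\sim_i(f,h)$ iff $e\sim_if$ and $g\sim_ih$. A \emph{model} is a frame $W$ with a valuation $\pi\colon\Var\to\mathcal P(W)$. Its hope relation for $i$ is the restriction of $\sim_i$ to $\pi(c_i)$. This yields exactly the class $\KH$ of~\cite{newhope,repair}.

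An \emph{update} $U=(F,\sigma)$ consists of a finite frame $F$ of \emph{actions} and a formula $\sigma_e(x)$ for each $e\in F$ and $x\in\Var$. Its \emph{scope}, the set of $x$ with $\sigma_e(x)\ne x$ for some $e$, must be finite. Thus $\sigma_e(c_i)$ is the hope update formula of agent~$i$, and the $\sigma_e(p)$ describe factual change. Actions are hereditarily finite sets, so all our languages are countable. We write $I$ for a one-action update with empty scope, and $[x:=\chi]$ for a one-action update that changes only~$x$.

\paragraph*{Semantics.}
The model $M\otimes U$ has frame $W\times F$, and $x$ is true at $(w,e)$ iff $M,w\models\sigma_e(x)$. Static formulas are interpreted as usual, and
\[
M,w\models[U,e]\phi\quad\text{iff}\quad M\otimes U,(w,e)\models\phi .
\]
The \emph{factual} language allows all updates, whose formulas may contain further updates. The \emph{private} language requires scopes to be subsets of $\{c_1,\dots,c_n\}$. The \emph{public} language requires, in addition, that $F$ be a singleton.

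\paragraph*{Axiomatization.}
The composition $U;V$ of $U=(F,\sigma)$ and $V=(G,\tau)$ has frame $F\times G$. At $(e,g)$ it assigns to $x$ the formula $[U,e]\tau_g(x)$ if $\tau_g(x)\ne x$, and $\sigma_e(x)$ otherwise. In our notation, the calculi of~\cite{repair} extend $\mathsf{S5}_n$, with modus ponens and necessitation for $K_i$, by
\[
\begin{array}{ll@{\qquad}ll}
\text{R1}&[U,e]x\eq\sigma_e(x)&
\text{R4}&[U,e]K_i\phi\eq\bigwedge_{f\sim_ie}K_i[U,f]\phi\\[.3ex]
\text{R2}&[U,e]\neg\phi\eq\neg[U,e]\phi&
\text{R5}&[U,e][V,g]\phi\eq[(U;V),(e,g)]\phi\\[.3ex]
\text{R3}&[U,e](\phi\wedge\psi)\eq[U,e]\phi\wedge[U,e]\psi
\end{array}
\]

\begin{theorem}[\cite{repair}]\label{th:source}
For the public, the private, and the factual language, this calculus is sound and complete for $\KH$, and every formula is provably equivalent to a static one.
\end{theorem}

We also use the standard facts that $\mathsf{S5}_n$ is complete and decidable.

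\section{Arbitrary Hope Update}\label{sec:arb}

\subsection{Syntax and Semantics}

\begin{definition}[Format]
A \emph{format} $(\cF,Y)$ consists of a set $Y\subseteq\Var$ of writable variables and a class $\cF$ of finite frames that contains the singletons and is closed under isomorphism and binary products.
\end{definition}

The public, private, and factual updates form three formats. For another one, take the frames in which $\sim_m$ is the identity for a monitoring agent~$m$. Fix a format for the rest of this section.

\begin{definition}[Language $\mathcal L^\forall$]
The formulas of $\mathcal L^\forall$ are given by
\[
\phi::=x\mid\neg\phi\mid(\phi\wedge\phi)\mid K_i\phi\mid[U,e]\phi\mid[X]\phi .
\]
Here $X\subseteq Y$ is finite, the update $U$ has its frame in $\cF$ and its scope within $Y$, and the formulas of $U$ are quantifier-free formulas of $\mathcal L^\forall$. We write $\langle X\rangle$ for $\neg[X]\neg$.
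\end{definition}

A variable \emph{occurs} in $[X]\phi$ if it belongs to $X$ or occurs in~$\phi$. It occurs in $[U,e]\phi$ if it occurs in $\phi$, belongs to the scope of $U$, or occurs in some $\sigma_f(x)$ with $x$ in that scope. In inductions, these $\sigma_f(x)$ count as subformulas of $[U,e]\phi$.

To interpret nested quantifiers we record which conditions an update may test.

\begin{definition}[General model]
A \emph{general model} $\gM$ is a model with a family of \emph{admissible} sets of worlds. The family contains all $\pi(x)$ and is closed under complement, binary intersection, and the operations $S\mapsto K_iS:=\{w\mid\forall v\sim_iw\ v\in S\}$. We regard $M\in\KH$ as the general model whose admissible sets are those defined by static formulas.

An \emph{$X$-variant} of $\gM$ is a general model with the same frame, the same admissible sets, and the same valuation outside~$X$.

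For a finite frame $G$, the general model $\gM\times G$ has frame $W\times G$ and valuation $x\mapsto\pi(x)\times G$. A set $S$ is admissible in it iff each \emph{slice} $S_g:=\{w\mid(w,g)\in S\}$ is admissible in~$\gM$. For $U=(F,\sigma)$, the general model $\gM\otimes U$ is the updated model of Section~\ref{sec:base} with the admissible sets of $\gM\times F$.
\end{definition}

These are general models, because $(K_iS)_g=\bigcap_{h\sim_ig}K_iS_h$ and because, by Theorem~\ref{th:source}, the formulas of $U$ define admissible sets. We tacitly use the isomorphisms that rebracket or permute finite factors and drop singleton factors.

\begin{definition}[Semantics]
The static clauses are as usual, and
\[
\begin{array}{l@{\quad}l@{\quad}l}
\gM,w\models[U,e]\phi&\text{iff}&\gM\otimes U,(w,e)\models\phi,\\[.3ex]
\gM,w\models[X]\phi&\text{iff}&\gN,(w,g)\models\phi\text{ for all }G\in\cF,\ g\in G,\text{ and $X$-variants $\gN$ of }\gM\times G.
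\end{array}
\]
We write $\KH\models\phi$ if $\phi$ is true at all worlds of all $M\in\KH$.
\end{definition}

Quantifier-free formulas keep their meaning from~\cite{repair}. After an update of $M$, the admissible conditions are those that depend on the action performed and on static formulas evaluated in~$M$. This is the log: a recovery procedure may refer to past actions and to overwritten values.

Let $U=(F,\sigma)$. An \emph{$X$-continuation} of $U$ is an update $(F\times G,\tau)$ of the language such that $G\in\cF$ and $\tau_{(f,h)}(y)=\sigma_f(y)$ for all $(f,h)$ and all $y\notin X$.

\begin{lemma}[Instances]\label{lem:inst}
If $\gM,w\models[U,e][X]\phi$, then $\gM,w\models[V,(e,g)]\phi$ for all $X$-continuations $V$ of $U$ and all~$g$. For $\gM\in\KH$ the converse holds too.
\end{lemma}
\begin{proof}
If $V$ has frame $F\times G$, then $\gM\otimes V$ is an $X$-variant of $(\gM\otimes U)\times G$. Conversely, let $\gM\in\KH$ and take any such variant. For $x\in X$, the $(f,h)$-slice of the truth set of $x$ is defined in $\gM$ by a static formula $\tau_{(f,h)}(x)$. These formulas give a continuation $V$ for which the variant is $\gM\otimes V$.\qed
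\end{proof}

For $U=I$, the lemma says that $[X]\phi$ holds in a model of $\KH$ iff $[V,g]\phi$ holds for every pointed update of the format with scope within~$X$.

\begin{lemma}[Invariance]\label{lem:inv}
Let $\gM$ be a general model and $\phi\in\mathcal L^\forall$.
\begin{enumerate}
\item[(a)] If no atom of the set $P\subseteq\Prop$ occurs in $\phi$ and $\gM'$ is a $P$-variant of $\gM$, then $\gM',w\models\phi$ iff $\gM,w\models\phi$.
\item[(b)] If $G\in\cF$ and $g\in G$, then $\gM\times G,(w,g)\models\phi$ iff $\gM,w\models\phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts are by induction on $\phi$, for all general models at once.

(a) The static cases are immediate. For $[U,e]\psi$, the hypothesis for the formulas of $U$ shows that $\gM'\otimes U$ is a $P$-variant of $\gM\otimes U$. For $[X]\psi$, each $X$-variant of $\gM'\times G$ is a $P$-variant of an $X$-variant of $\gM\times G$, and vice versa. In both cases apply the hypothesis for~$\psi$.

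(b) Variables and Boolean connectives are immediate. For $K_i\psi$, note that the $\sim_i$-class of $(w,g)$ projects onto that of~$w$. For $[U,e]\psi$, the hypothesis for the formulas of $U$ gives $(\gM\times G)\otimes U\cong(\gM\otimes U)\times G$, and the hypothesis for $\psi$ applies.

Suppose that $[X]\psi$ fails at $(w,g)$. Then $\psi$ fails at some $(w,g,h)$ in an $X$-variant of $\gM\times G\times G'$ with $G'\in\cF$. Since $G\times G'\in\cF$, the formula $[X]\psi$ fails at~$w$. Conversely, suppose that $\psi$ fails at $(w,h)$ in an $X$-variant $\gN$ of $\gM\times G'$. By the hypothesis, $\psi$ fails at $(w,h,g)$ in $\gN\times G$. This is an $X$-variant of $(\gM\times G)\times G'$, so $[X]\psi$ fails at $(w,g)$.\qed
\end{proof}

\subsection{Applications}

\begin{example}[Rollback]
The formula $\phi\to[X]\langle X\rangle\phi$ is valid: whatever damage is done to $X$ can be undone from the log. Indeed, if $\gN$ is an $X$-variant of $\gM\times G$, then $\gM\times G$ is an $X$-variant of $\gN$, and Lemma~\ref{lem:inv}(b) applies.
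\end{example}

\begin{example}[Repair after every fault]
A repair should not make correct agents faulty, and a fault should not make faulty agents correct. Both restrictions are definable in the factual format. For an atom $q$ not occurring in $\phi$, put
\begin{align*}
\mathit{Repair}_a\,\phi&:=[q:=c_a]\,\langle\{c_a\}\rangle\,[c_a:=c_a\vee q]\,\phi,\\
\mathit{Fail}_b\,\phi&:=[q:=c_b]\,[\{c_b\}]\,[c_b:=c_b\wedge q]\,\phi .
\end{align*}
The first says that $\phi$ can be reached by enlarging the set of worlds where $a$ is correct. The second says that $\phi$ holds however the corresponding set for $b$ shrinks. So $\mathit{Fail}_b\,\mathit{Repair}_a\,\phi$ says that any failure of $b$ can be compensated by repairing the spare~$a$.
\end{example}

\subsection{Axiomatization}

Let $\alpha=[U,e][X]\phi$ with $U=(F,\sigma)$, and let $\bar p=(p_{x,f})_{x\in X,f\in F}$ be a family of atoms. Obtain $U^{\bar p}$ from $U$ by replacing $\sigma_f(x)$ with $p_{x,f}$ for all $x\in X$ and $f\in F$. We put $\alpha(\bar p):=[U^{\bar p},e]\phi$.

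\begin{definition}[Axiomatization $\ax^\forall$]
The calculus $\ax^\forall$ consists of $\mathsf{S5}_n$ and R1--R5, over $\mathcal L^\forall$, together with
\[
\begin{array}{l@{\qquad}l}
\mathrm{Id}&\phi\eq[I]\phi\\[.3ex]
\mathrm{Inst}&[U,e][X]\phi\to[V,(e,g)]\phi,\quad\text{for each $X$-continuation $V$ of $U$}\\[.3ex]
\mathrm{Gen}&\text{from }\psi\to[U^{\bar p},e]\phi,\text{ infer }\psi\to[U,e][X]\phi .
\end{array}
\]
In Gen, the atoms $p_{x,f}$ must be pairwise distinct and must not occur in the conclusion.
\end{definition}

The premise of Gen adds no actions to~$U$. For $U=I$, it checks one \emph{public} update, and the conclusion covers all updates of the format with scope within~$X$.

\begin{theorem}[Soundness]\label{th:sound}
Every theorem of $\ax^\forall$ is valid in all general models.
\end{theorem}
\begin{proof}
The cases of $\mathsf{S5}_n$, R1--R4, and Id are immediate. For R5, rebracketing is an isomorphism between $(\gM\otimes U)\otimes V$ and $\gM\otimes(U;V)$, admissible sets included. Inst is valid by Lemma~\ref{lem:inst}.

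Suppose that the conclusion of Gen fails at $w$ in~$\gM$. Then $\gM,w\models\psi$, and there are $G\in\cF$, $g\in G$, and an $X$-variant $\gN$ of $(\gM\otimes U)\times G$ with $\gN,(w,e,g)\not\models\phi$. Let $P$ be the set of the atoms $p_{x,f}$. Define a $P$-variant $\gM'$ of $\gM\times G$ by
\[
\gM',(v,h)\models p_{x,f}\quad\text{iff}\quad\gN,(v,f,h)\models x .
\]
This is possible because the atoms are distinct and all slices of these sets are admissible in~$\gM$. By both parts of Lemma~\ref{lem:inv}, $\gM',(w,g)\models\psi$.

Compare $\gM'\otimes U^{\bar p}$ with $\gN$ along $(v,h,f)\mapsto(v,f,h)$. Frames and admissible sets correspond. The valuations agree on $X$ by construction. A variable $y\notin X\cup P$ holds at $(v,h,f)$ iff $\gM',(v,h)\models\sigma_f(y)$. By Lemma~\ref{lem:inv} this is equivalent to $\gM,v\models\sigma_f(y)$, that is, to $\gN,(v,f,h)\models y$. So $\gM'\otimes U^{\bar p}$ is a $P$-variant of $\gN$, and $\phi$ fails in it at $(w,g,e)$ by Lemma~\ref{lem:inv}(a). Hence the premise of Gen fails at $(w,g)$ in~$\gM'$.\qed
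\end{proof}

For completeness we use Goldblatt's necessity forms~\cite{goldblatt}, as was done for announcements in~\cite{apal,apalm}. They are given by $\eta::=\sharp\mid(\psi\to\eta)\mid K_i\eta$, and $\eta(\chi)$ is the result of replacing $\sharp$ with~$\chi$. Below, $\alpha$ ranges over formulas of the shape $[U,e][X]\phi$. A maximal consistent set $\Gamma$ is \emph{witnessed} if, whenever $\neg\eta(\alpha)\in\Gamma$, also $\neg\eta(\alpha(\bar p))\in\Gamma$ for some~$\bar p$. We write $\Gamma\sim_i\Delta$ if the two sets contain the same formulas of the shape~$K_i\chi$.

\begin{lemma}[Witnesses]\label{lem:wit}
\begin{enumerate}
\item[(a)] Every consistent formula $\delta$ belongs to a witnessed set.
\item[(b)] If $\Gamma$ is witnessed and $\hK_i\delta\in\Gamma$, then $\delta$ belongs to a witnessed set $\Delta\sim_i\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
First, Gen extends to necessity forms: for distinct atoms $\bar p$ not occurring in the conclusion,
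\begin{equation}\label{eq:gen}
\vdash\psi\to\eta(\alpha(\bar p))\quad\text{implies}\quad\vdash\psi\to\eta(\alpha).
\end{equation}
This follows by induction on $\eta$, for all $\psi$ at once. For $\eta=\chi\to\eta'$, replace $\psi$ with $\psi\wedge\chi$. For $\eta=K_i\eta'$, replace $\psi$ with $\hK_i\psi$, using that $\vdash\psi\to K_i\chi$ iff $\vdash\hK_i\psi\to\chi$ by $\mathsf{S5}_n$ reasoning.

Call a formula $\delta'$ \emph{acceptable} if it is consistent, in case~(a), and if $\hK_i\delta'\in\Gamma$, in case~(b). In both cases acceptable formulas are consistent. Enumerate the language as $\chi_0,\chi_1,\dots$, and note that each $\chi_k$ can be written as $\eta(\alpha)$ in at most one way. We build acceptable formulas $\delta_0:=\delta,\delta_1,\dots$ as follows.

If $\delta_k\wedge\chi_k$ is acceptable, let it be $\delta_{k+1}$. Otherwise $\delta':=\delta_k\wedge\neg\chi_k$ is acceptable. If $\chi_k$ is not of the form $\eta(\alpha)$, let $\delta_{k+1}:=\delta'$. If it is, let $\delta_{k+1}:=\delta'\wedge\neg\eta(\alpha(\bar p))$ for some $\bar p$ that makes this formula acceptable. Such $\bar p$ exists. In case~(a), distinct fresh atoms will do, since otherwise \eqref{eq:gen} gives $\vdash\delta'\to\chi_k$ and $\delta'$ is inconsistent. In case~(b), we have $\neg K_i(\delta'\to\eta(\alpha))\in\Gamma$. As $K_i(\delta'\to\eta)$ is a necessity form, $\Gamma$ supplies~$\bar p$.

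The set $\Delta:=\{\chi\mid{}\vdash\delta_k\to\chi\text{ for some }k\}$ is maximal consistent, witnessed, and contains~$\delta$. In case~(b), $\hK_i\chi\in\Gamma$ for all $\chi\in\Delta$, which in $\mathsf{S5}_n$ gives $\Delta\sim_i\Gamma$.\qed
\end{proof}

Let $M^c\in\KH$ be the model whose worlds are the witnessed sets, with the relations $\sim_i$ above, and with $x$ true at $\Gamma$ iff $x\in\Gamma$.

\begin{lemma}[Truth]\label{lem:truth}
For all $\phi\in\mathcal L^\forall$ and all witnessed $\Gamma$, we have $M^c,\Gamma\models\phi$ iff $\phi\in\Gamma$.
\end{lemma}
\begin{proof}
Call $\phi$ \emph{good} if the equivalence holds for all~$\Gamma$. Variables are good. Good formulas are closed under $\neg$, under $\wedge$, and, by Lemma~\ref{lem:wit}(b), under~$K_i$. By Theorem~\ref{th:sound}, a formula provably equivalent to a good one is good. In view of Id, it suffices to prove:
\begin{quote}
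$(*)$\quad if all formulas of the update $U$ are good, then $[U,e]\phi$ is good.
\end{quote}

We first prove $(*)$ for quantifier-free $\phi$, by induction on $\phi$ for all $(U,e)$ at once. Axioms R1--R4 settle the static cases. Let $\phi=[V,g]\psi$ with $V=(G,\tau)$. Each formula of $U;V$ is a formula of $U$ or has the form $[U,f]\tau_h(x)$ with $x$ in the scope of~$V$. The latter is good by the hypothesis for $\tau_h(x)$. So the hypothesis for $\psi$ applies to $U;V$, and R5 concludes this case.

Taking $U=I$, we see that all quantifier-free formulas are good. Hence \emph{every} update meets the assumption of~$(*)$. We now repeat the induction for arbitrary~$\phi$. The only new case is $\alpha=[U,e][X]\psi$.

If $\alpha\in\Gamma$, then by Inst $[V,(e,g)]\psi\in\Gamma$ for all $X$-continuations $V$ of $U$ and all~$g$. These formulas are true at $\Gamma$ by the hypothesis for~$\psi$. Since $M^c\in\KH$, Lemma~\ref{lem:inst} gives $M^c,\Gamma\models\alpha$.

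If $\alpha\notin\Gamma$, then $[U^{\bar p},e]\psi\notin\Gamma$ for some $\bar p$, since $\Gamma$ is witnessed. By the hypothesis, $\psi$ fails at $(\Gamma,e)$ in $M^c\otimes U^{\bar p}$. This is an $X$-variant of $M^c\otimes U$. As $\cF$ contains the singletons, $M^c,\Gamma\not\models\alpha$.\qed
\end{proof}

\begin{theorem}[Soundness and completeness]\label{th:main}
For every format, in particular the public, the private, and the factual one, and for all $\phi\in\mathcal L^\forall$,
\[
\ax^\forall\vdash\phi\qquad\Longleftrightarrow\qquad\KH\models\phi .
\]
\end{theorem}
\begin{proof}
Soundness is Theorem~\ref{th:sound}. If $\phi$ is not derivable, then $\neg\phi$ belongs to a witnessed set $\Gamma$ by Lemma~\ref{lem:wit}(a). By Lemma~\ref{lem:truth}, $\phi$ fails at $\Gamma$ in~$M^c$.\qed
\end{proof}

\begin{corollary}\label{cor:re}
Necessitation for $[U,e]$ and for $[X]$ is admissible in $\ax^\forall$. If $\cF$ and $Y$ are decidable, the valid formulas are recursively enumerable.
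\end{corollary}
\begin{proof}
A theorem $\phi$ is valid in all general models. So $[U,e]\phi$ and $[X]\phi$ are valid, and hence derivable. If $\cF$ and $Y$ are decidable, derivations can be checked mechanically.\qed
\end{proof}

\section{Limits of Axiomatization}\label{sec:limits}

In this section $n\ge2$, the agents $a$ and $b$ are distinct, and $X:=\{c_a,c_b\}$. Our formulas contain no update modalities and no nested quantifiers, so the lower bounds do not depend on the log.

A \emph{tiling system} is a finite set $T$ with relations $C_1,C_2\subseteq T\times T$. A \emph{tiling} is a map $\mathbb N^2\to T$ under which horizontal neighbors are related by $C_1$ and vertical neighbors by~$C_2$. The existence of a tiling is undecidable~\cite{berger}. The existence of a tiling with infinitely many occurrences of a given $t_0\in T$ in the bottom row is $\Sigma^1_1$-complete~\cite{harel}.

\subsection{Undecidability}

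Forcing a grid by a quantifier over updates is an idea of French and van Ditmarsch~\cite{FvD}. Here the grid conditions must also survive multiplication by an arbitrary action frame. This rules out, for instance, asking that successors be unique.

Treat the tiles as atoms, take further atoms $\mathit{out}_d,\mathit{in}_d$ for $0\le d\le3$, and put
\[
\cell:=\bigvee_{t\in T}t,\qquad
\all\phi:=K_b(\cell\to\phi),\qquad
\Box_d\phi:=K_a\bigl(\mathit{out}_d\to K_b(\mathit{in}_d\to K_a(\cell\to\phi))\bigr).
\]
These are normal box operators, with duals $\some$ and $\Diamond_d$. Define
\begin{align*}
\mathit{Til}&:=\some\top\wedge\all\bigwedge_{t\ne t'}\neg(t\wedge t')\wedge
\all\bigwedge_{t\in T,\ d\in\{1,2\}}\Bigl(t\to\Box_d\bigvee_{(t,t')\in C_d}t'\Bigr),\\
\gamma(x,y)&:=\all\Bigl((\Box_1x\to\some x)\wedge(\Box_2x\to\some x)\wedge
\bigl(\Diamond_1\Box_2x\wedge\Diamond_2\Box_1y\to\some(x\wedge y)\bigr)\Bigr).
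\end{align*}

Given a tiling, we build a \emph{grid model}. Let $R_1$ and $R_2$ be the horizontal and vertical successor relations on $\mathbb N^2$, let $R_0$ be the identity, and let $R_3$ be any relation on~$\mathbb N^2$. The worlds are the \emph{cells} $z\in\mathbb N^2$ and two \emph{ports} for each $d$ and each $(z,z')\in R_d$. Of the atoms introduced so far, a cell satisfies just its tile, the first port just $\mathit{out}_d$, and the second port just $\mathit{in}_d$. There is one $a$-class per cell. The first port belongs to that of $z$ and the second to that of~$z'$. Each pair of ports is a $b$-class, and so is the set of all cells. All other agents have the identity relation.

For a frame $G$, let $Q$ be the composite relation ${\sim_a}\circ{\sim_b}\circ{\sim_a}$ on~$G$. It is reflexive and symmetric. If $M$ is a grid model, then in every $X$-variant of $M\times G$ and for every cell~$z$,
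\begin{equation}\label{eq:box}
(z,g)\models\Box_d\phi\quad\text{iff}\quad(z',h)\models\phi\text{ whenever }zR_dz'\text{ and }gQh .
\end{equation}

\begin{lemma}\label{lem:robust}
In every format with $X\subseteq Y$, each cell of a grid model satisfies $\mathit{Til}\wedge[X]\gamma(c_a,c_b)$.
\end{lemma}
\begin{proof}
The formula $\mathit{Til}$ is clearly true. Consider $(z,g)$, with $z$ a cell, in an $X$-variant of $M\times G$. Note that $(z,g)\sim_b(z',g)$ for all cells~$z'$. If $\Box_dc_a$ holds at $(z,g)$ for $d\in\{1,2\}$, then by reflexivity of $Q$ the variable $c_a$ holds at $(z',g)$, where $zR_dz'$. So $\some c_a$ holds at $(z,g)$.

If $\Diamond_1\Box_2c_a$ holds at $(z,g)$, then $\Box_2c_a$ holds at $(z+(1,0),h)$ for some $h$ with $gQh$. By symmetry $hQg$, so $c_a$ holds at $(z+(1,1),g)$. In the same way, $\Diamond_2\Box_1c_b$ makes $c_b$ true at that very world. Together they give $\some(c_a\wedge c_b)$.\qed
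\end{proof}

For the converse, let $\Gamma$ be the set of static formulas true at a world $w$ of some $M\in\KH$. Let $Z$ be the set of maximal $\mathsf{S5}_n$-consistent sets of static formulas that include $\{\chi\mid\all\chi\in\Gamma\}$. For $u,v\in Z$, write $u\to_dv$ if $\Box_d\chi\in u$ always implies $\chi\in v$. Equivalently, $\chi\in v$ always implies $\Diamond_d\chi\in u$.

\begin{lemma}\label{lem:grid}
Suppose that $\Gamma$ contains $\mathit{Til}$ and $\gamma(\chi,\chi')$ for all static $\chi,\chi'$. Then $Z\ne\varnothing$, and every $u_{0,0}\in Z$ extends to a family $(u_{m,k})_{m,k\in\mathbb N}$ in $Z$ with $u_{m,k}\to_1u_{m+1,k}$ and $u_{m,k}\to_2u_{m,k+1}$. The tiles contained in the $u_{m,k}$ form a tiling.
\end{lemma}
\begin{proof}
Since $\all$ is normal, a set of static formulas extends to a member of $Z$ whenever $\some\chi\in\Gamma$ for each finite conjunction $\chi$ of its elements. In particular $Z\ne\varnothing$. Moreover, $\some\chi\in u\in Z$ implies $\some\chi\in\Gamma$, because $\all\neg\chi\to\all\all\neg\chi$ is valid.

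Let $u\in Z$ and $d\in\{1,2\}$. If $\Box_d\chi\in u$, then $\gamma(\chi,\chi)$ gives $\some\chi\in u$. Hence $\{\chi\mid\Box_d\chi\in u\}$ extends to a member of $Z$, which is a $\to_d$-successor of~$u$. This provides the two axes.

Next, let $u\to_1v$ and $u\to_2v'$. If $\Box_2\chi\in v$ and $\Box_1\chi'\in v'$, then $u$ contains $\Diamond_1\Box_2\chi\wedge\Diamond_2\Box_1\chi'$, and hence $\some(\chi\wedge\chi')$. So some $u'\in Z$ has $v\to_2u'$ and $v'\to_1u'$. This fills in the quadrant square by square. By $\mathit{Til}$, each member of $Z$ contains exactly one tile, and neighboring tiles match.\qed
\end{proof}

\begin{theorem}[Undecidability]\label{th:undec}
Let $n\ge2$. In every format with $c_a,c_b\in Y$, validity is undecidable, already for formulas with one quantifier. If moreover $\cF$ and $Y$ are decidable, then some such formula has no static equivalent.
\end{theorem}
\begin{proof}
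Let $\phi_T:=\mathit{Til}\wedge[X]\gamma(c_a,c_b)$. If there is a tiling, then $\phi_T$ is satisfiable by Lemma~\ref{lem:robust}. Conversely, let $M,w\models\phi_T$. The one-action update assigning $\chi$ to $c_a$ and $\chi'$ to $c_b$ shows that $M,w\models\gamma(\chi,\chi')$. So there is a tiling by Lemma~\ref{lem:grid}.

If every $\phi_T$ had a static equivalent, we could find one by Corollary~\ref{cor:re} and test it for satisfiability in $\mathsf{S5}_n$. This would decide the tiling problem.\qed
\end{proof}

\subsection{Public and Private Quantifiers Together}

Write $[X]^\pub$ and $[X]^\priv$ for the quantifiers of the public and the private format, and allow both in one language. Gen is now unsound for $[X]^\priv$. It would yield $[X]^\pub\phi\to[X]^\priv\phi$, contrary to the example in the introduction. No other choice of finitary rules can help.

\begin{theorem}[Non-axiomatizability]\label{th:mixed}
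For $n\ge2$, validity in the language with both $[X]^\pub$ and $[X]^\priv$ is $\Pi^1_1$-hard. In particular, it has no recursive axiomatization.
\end{theorem}
\begin{proof}
Let a tiling system and a tile $t_0$ be given. Take new atoms $o$ (origin) and $r$ (bottom row), and put $\Diamond_1^-\phi:=\hK_a(\mathit{in}_1\wedge\hK_b(\mathit{out}_1\wedge\hK_a(\cell\wedge\phi)))$. Let $\beta(x,y)$ be the conjunction of $\gamma(x,y)$ and
\begin{align}
&\some(o\wedge x)\to\all(o\to x),\label{eq:b1}\\
&\all(x\to\Diamond_1y)\to\all(\Diamond_1^-x\to y),\label{eq:b2}\\
&\all(\Diamond_0x\to x),\label{eq:b3}\\
&\all\bigl(\neg t_0\wedge\Box_3x\to\Box_1(x\wedge\Box_3x)\bigr).\label{eq:b4}
\end{align}
Let $\kappa:=\Box_3\Diamond_0\Diamond_0(c_a\wedge\Box_3\neg c_a)$. We show that
\[
\mathit{Rec}:=\mathit{Til}\wedge[X]^\pub\beta(c_a,c_b)\wedge\some(o\wedge r)\wedge\all(r\to\Box_1r)\wedge\all\bigl(r\to\langle X\rangle^\priv\kappa\bigr)
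\]
is satisfiable iff some tiling has infinitely many $t_0$ in its bottom row. The idea is that the finitely many actions of a private update color the cells up to the next $t_0$ with distinct colors.

\smallskip\noindent\emph{From a tiling to a model.}
Take the grid model in which $(m,j)R_3(k,j')$ iff $j=j'$, $m<k$, and none of $(m,j),\dots,(k-1,j)$ carries~$t_0$. Make $o$ true at $(0,0)$ only and $r$ on the bottom row only. Name each cell by a spare atom, so that it is definable. The first four conjuncts of $\mathit{Rec}$ hold at every cell, by Lemma~\ref{lem:robust} and by inspection of \eqref{eq:b1}--\eqref{eq:b4}.

A cell $z$ of the bottom row has finitely many $R_3$-successors $z_1,\dots,z_N$. If $N=0$, then $\kappa$ holds after any update. Otherwise, let $G$ have actions $e_1,\dots,e_N,g_1,\dots,g_N$. Its $a$-classes are $\{e_1,\dots,e_N\}$ and the $\{g_j\}$, its $b$-classes are the $\{e_j,g_j\}$, and the other relations are the identity. Every action is $Q$-related to $e_1$, so $Q\circ Q$ is universal. On the other hand, $g_jQg_l$ only if $j=l$. Make $c_a$ true exactly at the worlds $(z_j,g_j)$. Since $R_3$ is irreflexive, \eqref{eq:box} shows that each $(z_j,g_j)$ satisfies $c_a\wedge\Box_3\neg c_a$. Hence $\kappa$ holds at $(z,e_1)$.

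\smallskip\noindent\emph{From a model to a tiling.}
Let $M,w\models\mathit{Rec}$, with $\Gamma$ and $Z$ as above. Then $\Gamma$ contains all static instances of~$\beta$. Apply Lemma~\ref{lem:grid} to some $u_{0,0}$ containing $o\wedge r$, and write $u_m:=u_{m,0}$. Every $u_m$ contains~$r$.

We first show that each $u_m$ is realized in the $b$-class of~$w$. Let $\chi_m:=(\Diamond_1^-)^mo$. We claim that
\[
\chi_m\in u_m\qquad\text{and}\qquad\all(\chi_m\to\theta)\in\Gamma\ \text{ for all }\theta\in u_m .
\]
For $m=0$ this follows from~\eqref{eq:b1}. For the step, the validity $\cell\wedge\chi_m\to\Box_1\Diamond_1^-\chi_m$ gives $\chi_{m+1}\in u_{m+1}$. If $\theta\in u_{m+1}$, then $\Diamond_1\theta\in u_m$, so $\all(\chi_m\to\Diamond_1\theta)\in\Gamma$. Now \eqref{eq:b2} gives $\all(\chi_{m+1}\to\theta)\in\Gamma$, and the claim is proved. Since $\some\chi_m\in\Gamma$, some world $w_m\sim_bw$ satisfies $\cell\wedge\chi_m$, and therefore all of~$u_m$.

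Suppose, for a contradiction, that $t_0\notin u_k$ for all $k\ge m$. By \eqref{eq:b4} and induction on $l$, we have $u_k\to_3u_l$ whenever $m\le k<l$. The world $w_m$ satisfies $\langle X\rangle^\priv\kappa$. So $\kappa$ holds at some $(w_m,e)$ in an $X$-variant of $M\times G$, with $G$ finite. Let the static formula $\theta_g$ define the $g$-slice of $c_a$ in that variant. Paths in $M$ lift to paths in $M\times G$ with any constant action, and paths in $M\times G$ project to paths in~$M$. Hence $w_m$ satisfies
\[
\Box_3\Diamond_0\Diamond_0\bigvee_{g\in G}(\theta_g\wedge\Box_3\neg\theta_g),
\]
and this formula belongs to~$u_m$. By two uses of~\eqref{eq:b3}, every $u_k$ with $k>m$ contains $\theta_g\wedge\Box_3\neg\theta_g$ for some~$g$. As $G$ is finite, the same $g$ serves two indices $k<l$. Then $\Box_3\neg\theta_g\in u_k$ and $\theta_g\in u_l$, contradicting $u_k\to_3u_l$.\qed
\end{proof}

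\section{Guarded Hope Update}\label{sec:guard}

Lemma~\ref{lem:robust} depends on every action being executable in every world. We now weaken this requirement and recover a reduction to the static language. This section uses only models of $\KH$, with no log.

\subsection{Syntax and Semantics}

\begin{definition}[Guarded update]
A \emph{guarded update} is an update $U=(F,\sigma)$ with static formulas, together with a static \emph{guard} $\pre(e)$ for each $e\in F$, such that for all $e$ and $i$
\begin{equation}\label{eq:silent}
\KH\models\pre(e)\to K_i\bigvee_{f\sim_ie}\pre(f).
\end{equation}
The language $\mathcal L^\gd$ extends the static language with operators $[U,e]$ for guarded $U$ and $[X]^\gd$ for finite $X\subseteq\Var$. The model $M\otimes U$ is now restricted to the pairs $(w,e)$ with $M,w\models\pre(e)$, and
\[
\begin{array}{l@{\quad}l@{\quad}l}
M,w\models[U,e]\phi&\text{iff}&M,w\models\pre(e)\text{ implies }M\otimes U,(w,e)\models\phi,\\[.3ex]
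M,w\models[X]^\gd\phi&\text{iff}&M,w\models[U,e]\phi\text{ for all guarded $(U,e)$ with scope within }X.
\end{array}
\]
\end{definition}

Guarded updates are the action models with postconditions~\cite{vDK} that satisfy the decidable condition~\eqref{eq:silent}. Up to equivalence of their formulas, the updates of~\cite{repair} are those with all guards~$\top$. Like these, guarded updates teach the agents nothing about the variables they leave alone.

\begin{proposition}\label{prop:leak}
Let $\psi$ be static and contain no variable from the scope of a guarded update~$U$. Then $M\otimes U,(w,e)\models\psi$ iff $M,w\models\psi$, for every world $(w,e)$ of $M\otimes U$.
\end{proposition}
\begin{proof}
By~\eqref{eq:silent}, the $\sim_i$-class of $(w,e)$ projects onto that of~$w$. The claim follows by induction on~$\psi$.\qed
\end{proof}

\subsection{Applications}

\begin{example}\label{ex:guard}
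Take actions $e,f,g$, where the only non-singleton classes are $\{e,f\}$ for $a$ and $\{e,g\}$ for~$b$. Let $e$ have guard $\neg p$ and change nothing. Let $f$ and $g$ have guard $\top$, with $f$ making $a$ correct and $g$ making her faulty. This guarded update achieves goal~\eqref{eq:goal} at $(w,e)$.
\end{example}

Such repairs can be computed from the goal alone. The idea of synthesizing a tree-shaped action model is due to Hales~\cite{hales}. Our construction must in addition change variables and respect~\eqref{eq:silent}. The formula $\rho$ below is a uniform interpolant, whose existence for $\mathsf{S5}_n$ is known~\cite{FLD}.

\begin{theorem}[Synthesis]\label{th:synth}
From a static $\phi$ and a finite $X\subseteq\Var$ one can compute a guarded update $U$ with scope within $X$ and a set $D$ of its actions such that, with $\rho:=\bigvee_{e\in D}\pre(e)$:
\begin{enumerate}
\item[(a)] $\rho$ contains no variable of $X$, and $\KH\models\phi\to\rho$;
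\item[(b)] $\KH\models[U,e]\phi$ for all $e\in D$.
\end{enumerate}
Consequently $\KH\models\langle X\rangle^\gd\phi\eq\rho$: wherever some guarded update with scope within $X$ achieves $\phi$, an action in $D$ does.
\end{theorem}
\begin{proof}
Let $\Sigma$ be the set of subformulas of $\phi$, and let $d$ be its modal depth. The \emph{type} of a world is the set of formulas of $\Sigma$ true there. Below, $s$ and $t$ range over the finite, computable set of types that occur in some model. Write $s\approx_it$ if $s$ and $t$ contain the same formulas~$K_i\psi$. Let $\ell(t)$ be the conjunction of the literals that describe $t$ on the variables in $\Sigma\setminus X$. We write $\top$ and $\bot$ using an atom outside~$X$. Define
\begin{gather*}
\rho_0(t):=\ell(t),\qquad\rho_{k+1}(t):=\ell(t)\wedge\bigwedge_i\lambda^i_k(t),\\
\lambda^i_k(t):=\Bigl(K_i\bigvee_{s\approx_it}\rho_k(s)\Bigr)\wedge\bigwedge_{K_i\psi\in\Sigma\setminus t}\hK_i\bigvee_{s\approx_it,\ \psi\notin s}\rho_k(s).
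\end{gather*}
By induction on $k$, every world of type $t$ satisfies $\rho_k(t)$. The formula $\lambda^i_k(t)$ depends only on the $\approx_i$-class of $t$, and its truth value is constant on each $\sim_i$-class of worlds.

\smallskip\noindent\emph{The update.}
A \emph{proper} action of length $k$, for $0\le k\le d$, is a sequence $e=t_0i_1t_1\cdots i_kt_k$ with $t_{j-1}\approx_{i_j}t_j$ and $i_j\ne i_{j+1}$. It makes $x\in X$ true if $x\in t_k$ and false otherwise. Its guard is $\rho_d(t_0)$ if $k=0$, and $\rho_{d-k}(t_k)\wedge\lambda^{i_k}_{d-k}(t_k)$ if $k>0$. For each agent $i\ne i_k$ (each agent, if $k=0$), the action $e$ is the \emph{head} of an $i$-class:
\begin{itemize}
\item If $k<d$, this class consists of $e$ and all $e\,i\,s$ with $s\approx_it_k$.
\item If $k=d$, it consists of $e$ and a new \emph{dummy} action. The dummy has guard $\top$, changes nothing, and is alone in its classes for the other agents.
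\end{itemize}
Every action lies in exactly one $i$-class. Let $D$ be the set of actions of length~$0$. Then (a) holds.

Condition~\eqref{eq:silent} is trivial for a class containing a dummy. In an $i$-class with head $e$ of length $k<d$, every guard implies $\lambda:=\lambda^i_{d-k-1}(t_k)$. In turn, $\lambda$ implies $K_i\bigvee_{s\approx_it_k}(\rho_{d-k-1}(s)\wedge\lambda)$, which is $K_i\bigvee_{s\approx_it_k}\pre(e\,i\,s)$. So $U$ is a guarded update.

\smallskip\noindent\emph{Correctness.}
Let $(w,e)$ be a world of $M\otimes U$, where $e$ is proper, of length $k$, and ends in~$t$. We show, by induction on $\psi\in\Sigma$ for all such worlds at once, that if $\psi$ has depth at most $d-k$, then $(w,e)\models\psi$ iff $\psi\in t$.

For variables this holds by the assignments and by $\ell(t)$. The Boolean cases are immediate. Consider $K_i\psi$, so that $k<d$. The head $e'$ of the $i$-class of $e$ has length $k'\le k$. All actions in this class are proper, have length at most $k+1$, and end in a type $s\approx_it$. If $K_i\psi\in t$, then each such $s$ contains $K_i\psi$ and hence $\psi$, so $(w,e)\models K_i\psi$ by the hypothesis. If $K_i\psi\notin t$, we use that $w$ satisfies $\lambda^i_{d-k'-1}(t)$. This gives $v\sim_iw$ and $s\approx_it$ with $\psi\notin s$ and $M,v\models\pre(e'\,i\,s)$. By the hypothesis, $\psi$ fails at $(v,e'\,i\,s)$, so $K_i\psi$ fails at $(w,e)$.

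Now remove from $D$ the types that do not contain~$\phi$, keeping them as actions of~$U$. Then (a) still holds, since a world that satisfies $\phi$ has a type $t$ containing $\phi$ and satisfies $\rho_d(t)$. The case $k=0$ above gives~(b).

Finally, (b) yields $\rho\to\langle X\rangle^\gd\phi$. Conversely, if $\phi$ holds after a guarded update with scope within $X$, then so does $\rho$ by~(a). By Proposition~\ref{prop:leak}, $\rho$ held before the update.\qed
\end{proof}

\subsection{Axiomatization}

\begin{definition}[Axiomatization $\ax^\gd$]
The calculus $\ax^\gd$ extends $\mathsf{S5}_n$ with:
\begin{itemize}
\item R1--R4, with each right-hand side $\theta$ replaced by $\pre(e)\to\theta$;
\item replacement of provable equivalents, outside the formulas of updates;
\item the axiom $[X]^\gd\phi\to[U,e]\phi$, for $U$ with scope within $X$;
\item the rule: from $\psi\to\phi$ infer $\psi\to[X]^\gd\phi$, for static $\psi$ without variables from~$X$.
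\end{itemize}
\end{definition}

\begin{theorem}[Soundness and completeness]\label{th:guard}
The calculus $\ax^\gd$ is sound and complete for $\KH$. For every formula of $\mathcal L^\gd$ one can compute a provably equivalent static formula. Hence validity is decidable.
\end{theorem}
\begin{proof}
The modified R1--R4 are the usual reduction axioms~\cite{vDK}. Replacement and the quantifier axiom are clearly sound, and the last rule is sound by Proposition~\ref{prop:leak}.

For static $\phi$, the reduction axioms turn $[U,e]\phi$ into a static formula. In particular, $[U,e]\phi$ is derivable if it is valid. To eliminate $[X]^\gd\phi$ for static $\phi$, apply Theorem~\ref{th:synth} to $\neg\phi$, obtaining $U$, $D$, and~$\rho$. By~(a), $\vdash\neg\rho\to\phi$, so the rule gives $\vdash\neg\rho\to[X]^\gd\phi$. By~(b), $\vdash[U,e]\neg\phi$ for $e\in D$, so R2 gives $\vdash[U,e]\phi\to\neg\pre(e)$. With the quantifier axiom we get $\vdash[X]^\gd\phi\to\neg\rho$. Thus $\vdash[X]^\gd\phi\eq\neg\rho$.

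By replacement, all dynamic operators can be removed from the inside out. Completeness and decidability now follow from those of $\mathsf{S5}_n$.\qed
\end{proof}

\section{Conclusions and Further Research}\label{sec:conc}

With a log of earlier updates, the three completeness theorems of~\cite{repair} extend to quantification over repairs. For two or more agents, the resulting logics are undecidable, and the public and the private quantifier cannot be recursively axiomatized together. Guards restore decidability and make synthesis possible.

We leave two questions open. The first is whether the public or the private quantifier alone remains recursively axiomatizable when nested updates have no access to a log. The second is the exact complexity of the guarded logic.

\end{document}
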